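# Proximity Theorems and an $\mathcal{O}(T^2)$ Randomized Algorithm for Lot-Sizing with Constant Capacities, Inventory Bounds, Concave Production Costs and Linear Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies single-item lot-sizing over $T$ periods with a constant capacity $C$, arbitrary inventory bounds, concave production costs and convex holding costs. We compare it with the linearized problem, in which each production cost is replaced by its chord.

For deterministic demands, every optimal plan of the linearized problem has its inventories within less than $2C$ of those of a true optimal plan. The constant 2 is best possible. For linear holding and backlogging costs, this gives an exact algorithm using $\mathcal{O}(T^2)$ expected operations and cost evaluations, and $\Omega(T^2)$ evaluations are necessary. The best published bound was $\mathcal{O}(T^3)$, even without inventory bounds.

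For random demands without lost sales, suppose that the excess of the production cost over its chord does not increase with time, as with stationary costs. It is then optimal to produce nothing above the base-stock level of the linearized problem, and at full capacity when at least $C$ below it. This extends the X–Y band theorem from setup costs to concave costs, and it locates the band. The two policies stay within less than $C$ of each other. Without the condition, they can be apart by an amount of order $TC$.

*Keywords:* Lot-Sizing, Constant Capacities, Inventory Bounds, Concave Costs, Proximity, X–Y Band

## 1. Introduction

A lot-sizing problem asks how much of an item to produce in each of $T$ periods, so that demand is met at least total cost of production and storage. With linear production costs and convex storage costs, the problem is convex and is solved by a base-stock rule. Setup costs and other economies of scale make the production cost concave. Once a production capacity is present as well, the published deterministic algorithms for general concave costs are at best cubic, and optimal policies under random demand are known to be irregular.

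This work asks how far economies of scale can move an optimal solution away from that of the convex problem. Under a constant capacity and deterministic demands, the answer is less than two full lots, whatever the horizon and the inventory bounds. Under random demands it is less than one lot, provided that the economies of scale do not grow with time. The first answer determines the randomized complexity of the problem with concave production costs and linear holding costs. The second determines an optimal stochastic policy outside an explicit interval of length $C$.

### 1.1. Related work

Florian and Klein (1971) solved the constant-capacity problem with concave costs in $\mathcal{O}(T^4)$ time. Van Hoesel and Wagelmans (1996) obtained $\mathcal{O}(T^3)$ for concave production costs and linear holding costs. Van Vyve (2007) obtained $\mathcal{O}(T^3)$ for setup costs with backlogging.

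Inventory bounds go back to Love (1973). For setup costs, constant capacities and storage upper bounds (the LS-CC-SUB), Wolsey (2006) gave an $\mathcal{O}(T^4)$ algorithm, and Akbalik et al. (2015) treated non-speculative costs in $\mathcal{O}(T^3)$. Our starting point is the $\mathcal{O}(T^3)$ algorithm of Spitzer (n.d.) for storage bounds of at least $2C$, which updates a subplan by moving one full lot at a time. Our deterministic argument also moves a quantity $C$, but it spreads this quantity over several periods and needs no assumption on the bounds.

Recent general methods remain cubic for a constant capacity. Mehiri et al. (2026) use a grid of cumulative production levels, in the line of Kırca (1990). Papadopoulos (2026b) uses such a grid with time-varying inventory bounds in a discount model. Papadopoulos (2026a) applies Monge matrix searching and reaches $\mathcal{O}(T^3)$ expected time, even for concave holding costs, which we do not cover. Our dynamic program uses the same grid and matrix searches. The new point is that only $\mathcal{O}(T)$ of the $\mathcal{O}(T^2)$ grid points are needed in each period. Restricting a search to the neighborhood of a relaxed optimum is a familiar idea in integer programming (Cook et al., 1986; Eisenbrand and Weismantel, 2020).

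Under random demand and without capacity, $(s,S)$ policies are optimal for setup costs that do not increase with time (Scarf, 1960; Veinott, 1966). Porteus (1971) treats concave costs for a restricted class of demand distributions. With a capacity and linear costs, a modified base-stock policy is optimal (Federgruen and Zipkin, 1986).

With a capacity and a setup cost, Shaoxiang and Lambrecht (1996) established the *X–Y band*: it is optimal to produce at capacity below a level X, and nothing above a level Y. Gallego and Scheller-Wolf (2000) refined this structure through $CK$-convexity. Shaoxiang (2004) proved through $(C,K)$-convexity that the band has width at most $C$, and gave bounds on its position. Rossi et al. (2024) review this literature. To our knowledge, the band has been neither extended to general concave costs nor identified with the base-stock interval of the linearized problem.

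### 1.2. Contributions

Section 2 presents the model and its linearization. Section 3 proves the proximity theorem for deterministic demands. Section 4 derives the algorithm and the matching lower bound. In particular, the LS-CC-SUB is solved deterministically in $\mathcal{O}(T^2)$ time for all storage bounds. Section 5 proves the band theorem for random demands under a monotonicity condition on the costs, and section 6 shows that this condition cannot be dropped. We do not characterize the optimal decision inside the band.

## 2. The Lot-Sizing Problem with Constant Capacities and Concave Production Costs

### 2.1. Mathematical model

The initial inventory $I_0$ and the capacity $C>0$ are given. Each period $t\in\{1,\dots,T\}$ has the following data:

- $d_t$: the demand;
- $L_t\le S_t$: the inventory bounds, which may be infinite;
- $p_t:[0,C]\to\mathbb{R}$: a concave production cost with $p_t(0)=0$;
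- $h_t:\mathbb{R}\to\mathbb{R}$: a convex holding and backlogging cost.

A plan is a vector $x$ of production quantities, and the problem is:

$$\min\ F(x)=\sum_{t=1}^T\big(p_t(x_t)+h_t(I_t)\big) \tag{1}$$

$$\text{s.t.}\quad I_t=I_{t-1}+x_t-d_t,\qquad 0\le x_t\le C,\qquad L_t\le I_t\le S_t\qquad(1\le t\le T). \tag{2}$$

We speak of *setup costs* when $p_t(u)=s_t+c_tu$ for $u>0$, with $s_t\ge0$. The LS-CC-SUB is the case of setup costs, linear $h_t$ and $L_t=0$.

A concave function on a closed interval is lower semicontinuous. The optimal plans of a feasible instance therefore form a nonempty compact set.

### 2.2. Simplifying assumptions

#### 2.2.1. Unit capacity and linearization

By a change of unit, we take $C=1$ in the proofs unless stated otherwise. Write

$$p_t(u)=a_tu+g_t(u),\qquad a_t=p_t(1).$$

The *linearized problem* has the constraints (2) and the production costs $a_tu$. Its objective is denoted by $\bar F$, so that $F(x)=\bar F(x)+\sum_tg_t(x_t)$.

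We call *penalty* any concave function $g$ on $[0,1]$ with $g(0)=g(1)=0$, extended to $\mathbb{R}$ with period 1. Each $g_t$ is a penalty. For a setup cost, $g_t(u)=s_t(1-u)$ on $(0,1]$.

**Lemma 1.** *Let $g$ be a penalty. Then:*

*(a) $g\ge0$, and $g(u)/u$ is non-increasing on $(0,1]$;*

*(b) $u\mapsto g(-u)$ is a penalty;*

*(c) $g(u+v)\le g(u)+g(v)$ for all real $u,v$.*

*Proof.* Part (a) follows from concavity, and part (b) from $g(-u)=g(1-u)$. For (c), periodicity reduces the claim to $u,v\in(0,1)$. If $u+v\le1$, then (a) gives $g(u)\ge\frac{u}{u+v}g(u+v)$ and $g(v)\ge\frac{v}{u+v}g(u+v)$, and we add these inequalities. If $u+v>1$, apply the first case to the penalty in (b), at the points $1-u$ and $1-v$. □

#### 2.2.2. Reflection

Demands and costs may have any sign. The class of problems is then closed under the substitution $x_t\to1-x_t$, $I_t\to-I_t$, $d_t\to1-d_t$, up to a constant in the objective. This *reflection* replaces $g_t(u)$ by $g_t(-u)$ and exchanges the lower and upper inventory bounds.

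### 2.3. Computational model and matrix searching

An arithmetic operation, a comparison or an evaluation of some $p_t$ takes unit time.

A partial matrix $M$ is a *staircase* if its defined entries form a prefix of each row, with lengths that do not increase from one row to the next. It is *Monge* if $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ whenever $i<i'$, $j<j'$ and the four entries are defined.

We use two published results on Monge staircases with $n$ rows and columns in total. All row minima can be found deterministically in $\mathcal{O}(n\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function (Klawe and Kleitman, 1990). They can also be found in $\mathcal{O}(n)$ expected time by a randomized algorithm that is always correct (Chan, 2021).

## 3. Results on the proximity of optimal plans

Raising a fractional lot may increase its penalty. The next lemma shows that a total of exactly one full lot can nevertheless be added without increasing the sum of the penalties.

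**Lemma 2.** *Let $R$ be a set of periods, with penalties $g_t$ and quantities $x_t\in[0,1]$. All sums below are over $R$.*

*(a) If $\sum(1-x_t)\ge1$, there are $x'_t\in[x_t,1]$ with $\sum x'_t=\sum x_t+1$ and $\sum g_t(x'_t)\le\sum g_t(x_t)$.*

*(b) If $\sum x_t\ge1$, there are $x'_t\in[0,x_t]$ with $\sum x'_t=\sum x_t-1$ and $\sum g_t(x'_t)\le\sum g_t(x_t)$.*

*Proof.* (a) If some $x_t$ is zero, raise it to 1. Otherwise put $w_t=g_t(x_t)/x_t\ge0$, and relabel the periods so that $w_1\ge w_2\ge\cdots$. Raise the quantities to 1 in this order, and stop as soon as a total of 1 has been added.

The first period is filled completely, which saves the penalty $w_1x_1$. Every other completely filled period saves a non-negative penalty. At most one period $k$ is raised without being filled, by an amount $\mu\le1-(1-x_1)=x_1$. By Lemma 1(a),

$$g_k(x_k+\mu)-g_k(x_k)\le w_k\mu\le w_1x_1 .$$

Hence the total penalty does not increase.

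(b) Apply (a) to the quantities $1-x_t$ and the penalties $g_t(-u)$. □

**Theorem 1.** *Let $\bar x$ be any optimal plan of the linearized problem, with inventories $\bar I_t$. Problem (1)–(2) has an optimal plan whose inventories satisfy $|I_t-\bar I_t|<2C$ in every period.*

*Proof.* Among the optimal plans, choose $x$ minimizing $\sum_t|I_t-\bar I_t|$. Put $e_t=\bar I_t-I_t$, with $e_0=0$, and suppose that $|e_{t_0}|\ge2$ for some $t_0$. By reflection we may assume $e_{t_0}\ge2$.

Let $[t_1,t_2]$ be the maximal interval of periods that contains $t_0$ and on which $e_t\ge1$. Define

$$R^+=\{t:\ t_1\le t\le t_0,\ \bar x_t>x_t\}.$$

Since $e_{t_1-1}<1$,

$$\sum_{t\in R^+}(1-x_t)\ \ge\ \sum_{t=t_1}^{t_0}(\bar x_t-x_t)\ =\ e_{t_0}-e_{t_1-1}\ >\ 1 .$$

Add one unit of production in $R^+$ by Lemma 2(a). If $t_2<T$, also define

$$R^-=\{t:\ t_0<t\le t_2+1,\ \bar x_t<x_t\}.$$

Then $\sum_{t\in R^-}x_t\ge e_{t_0}-e_{t_2+1}>1$, and we remove one unit of production in $R^-$ by Lemma 2(b). If $t_2=T$, nothing is removed.

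Let $x'=x+\mu$ be the resulting plan, and put $\delta_t=\mu_1+\dots+\mu_t$. By construction:

1. $\mu_t>0$ implies $\bar x_t>0$, and $\mu_t<0$ implies $\bar x_t<1$;
2. $\delta_t=0$ outside $[t_1,t_2]$, while $0\le\delta_t\le1\le e_t$ inside, and $\delta_{t_0}=1$;
3. $\sum_tg_t(x'_t)\le\sum_tg_t(x_t)$.

By property 2, the inventories $I_t+\delta_t$ lie between $I_t$ and $\bar I_t$, so $x'$ is feasible. By properties 1 and 2, the plan $\bar x-\varepsilon\mu$ is also feasible for some $\varepsilon\in(0,1]$.

When $\delta_t>0$, each endpoint of $[I_t,I_t+\delta_t]$ is at most the corresponding endpoint of $[\bar I_t-\varepsilon\delta_t,\bar I_t]$. Convexity of $h_t$ therefore gives, in every period,

$$h_t(I_t+\delta_t)-h_t(I_t)\le\frac{h_t(\bar I_t)-h_t(\bar I_t-\varepsilon\delta_t)}{\varepsilon}.$$

Sum over $t$ and add $\sum_ta_t\mu_t$ to both sides. Since $\bar x$ minimizes $\bar F$,

$$\bar F(x')-\bar F(x)\le\frac{\bar F(\bar x)-\bar F(\bar x-\varepsilon\mu)}{\varepsilon}\le0 .$$

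With property 3 this yields $F(x')\le F(x)$, so $x'$ is optimal. By property 2, its total distance to $\bar I$ is smaller than that of $x$ by $\sum_t\delta_t\ge1$. This contradicts the choice of $x$. □

**Proposition 1.** *The constant 2 in Theorem 1 cannot be lowered, even for the LS-CC-SUB with four periods.*

*Proof.* Let $0<\eta<1/2$. Take $I_0=0$, demands $(0,0,0,2+\eta)$, no holding costs, $S_1=1-\eta$ and all other upper bounds large. For $u>0$, put $p_1(u)=1$, $p_2(u)=u$ and $p_3(u)=p_4(u)=1+\eta/2$.

The linearized problem produces as much as possible in the first two periods, so $\bar I_2=2-\eta$.

The plan $(0,\eta,1,1)$ costs $2+2\eta$. Any other plan with $x_1=0$ uses periods 3 and 4 and has $x_2>\eta$, so it costs more. A plan with $x_1>0$ must use period 3 or 4. If it uses both, it costs at least $3+\eta$. If it uses only one, then $x_2\ge2\eta$ and it costs at least $2+5\eta/2$. The unique optimum thus has $I_2=\eta$, at distance $2-2\eta$ from $\bar I_2$. □

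## 4. Dynamic resolution in quadratic time

### 4.1. Resolution within narrow windows

We state the dynamic program on a tree, since it is used again in section 5. Consider a rooted tree with $N$ nodes, and let $v^-$ be the parent of $v$. The parent of the root is an extra node $0$, with $X_0=0$. The problem is

$$\min\Big\{\sum_v\big(p_v(X_v-X_{v^-})+f_v(X_v)\big):\ 0\le X_v-X_{v^-}\le1\ \text{ for all }v\Big\}. \tag{3}$$

Each $p_v$ is concave. Each $f_v$ is continuous and piecewise linear on a closed subinterval of $[0,N]$, called its *window*, and is $+\infty$ outside.

**Lemma 3.** *Suppose that (3) is feasible, that every window has length at most 4, and that the $f_v$ have $\mathcal{O}(N)$ pieces in total. Then (3) can be solved in $\mathcal{O}(N^2)$ expected time, and deterministically in $\mathcal{O}(N^2\alpha(N))$ time. For setup costs it can be solved deterministically in $\mathcal{O}(N^2)$ time.*

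*Proof.* Let $A$ consist of $0$ and the endpoints of all pieces. Let $\Gamma_v$ be the set of points of $A+\mathbb{Z}$ in the window of $v$, and put $\Gamma_0=\{0\}$. Then $|\Gamma_v|\le5|A|=\mathcal{O}(N)$.

We first show that some optimum has $X_v\in\Gamma_v$ for all $v$. Take any optimum, and confine each $X_v$ to a piece of $f_v$ that contains its value. The objective is concave on the resulting polytope, so some vertex is optimal.

At this vertex, join $v$ to $v^-$ whenever $X_v-X_{v^-}\in\{0,1\}$. Each connected component contains node $0$ or a node whose value is an endpoint of its piece. Otherwise the whole component could be shifted slightly in both directions, which is impossible at a vertex. Values within a component differ by integers, which proves the claim.

The fractional parts of the elements of $A$ are computed by binary search and sorted, in $\mathcal{O}(N\log N)$ time. Each $\Gamma_v$ is then listed in order, with the values of $f_v$ on it, in $\mathcal{O}(N)$ time. From the leaves to the root, compute

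$$\Psi_v(y)=f_v(y)+\sum_{w:\,w^-=v}\Phi_w(y)\qquad(y\in\Gamma_v),$$

$$\Phi_v(z)=\min\{p_v(y-z)+\Psi_v(y):\ y\in\Gamma_v,\ z\le y\le z+1\}\qquad(z\in\Gamma_{v^-}).$$

The optimal value is $\Phi_{\rm root}(0)$, and the stored minimizers give a solution. All the functions $\Psi_v$ together take $\mathcal{O}(N^2)$ time.

To compute $\Phi_v$, discard the points $y$ with $\Psi_v(y)=+\infty$. Group the points $z$ by their integer part $k$, which takes at most five values. For each group, form two partial matrices with entries $p_v(y-z)+\Psi_v(y)$:

- the first has columns $y\in[k,k+1)$ and is defined where $y\ge z$;
- the second has columns $y\in[k+1,k+2)$ and is defined where $y\le z+1$.

Order the rows by increasing $z$ and the columns by decreasing $y$. For $z<z'$ and $y>y'$, concavity gives

$$p_v(y-z)+p_v(y'-z')\le p_v(y'-z)+p_v(y-z')$$

whenever the four entries are defined. Both matrices are therefore Monge. The first is a staircase. The second becomes one when both orders are reversed, and this preserves the Monge property. Thus $\Phi_v$ requires at most ten searches of size $\mathcal{O}(N)$, and section 2.3 gives the first two bounds.

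For a setup cost,

$$\Phi_v(z)=\min\Big\{\Psi_v(z),\ s_v-c_vz+\min_{z\le y\le z+1}\big(c_vy+\Psi_v(y)\big)\Big\},$$

where $\Psi_v=+\infty$ outside $\Gamma_v$. The inner term is a sliding-window minimum, which a monotone queue computes for all $z$ in $\mathcal{O}(N)$ time. □

**Theorem 2.** *Suppose that the convex functions $h_t$ are piecewise linear with $\mathcal{O}(T)$ pieces in total, as with linear holding and backlogging costs. For arbitrary inventory bounds and concave production costs, problem (1)–(2) can be solved exactly in $\mathcal{O}(T^2)$ expected time, and deterministically in $\mathcal{O}(T^2\alpha(T))$ time. For setup costs it can be solved deterministically in $\mathcal{O}(T^2)$ time.*

*Proof.* In the variables $X_t=x_1+\dots+x_t$, the problem has the form (3) on a path. Here $f_t(X)=h_t(I_0+X-d_1-\dots-d_t)$, on the interval of values $X\in[0,T]$ that respect the inventory bounds.

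First solve the linearized problem by the recursion $W_{T+1}=0$ and

$$W_t(X)=\min_{0\le u\le1}\{a_tu+(f_t+W_{t+1})(X+u)\}.$$

The function $f_t+W_{t+1}$ is convex and piecewise linear. One obtains $W_t$ by inserting a piece of slope $-a_t$ and length 1 into its sorted list of pieces, and shifting the preceding pieces one unit to the left. Every $W_t$ thus has $\mathcal{O}(T)$ pieces. In $\mathcal{O}(T^2)$ time we either detect infeasibility or find an optimum $\bar X$.

Now intersect each window with $[\bar X_t-2,\bar X_t+2]$. Since $X_t-\bar X_t=I_t-\bar I_t$, Theorem 1 shows that an optimal plan remains. Lemma 3 finds one. □

### 4.2. A matching lower bound

An elementary adversary argument shows that the expected running time in Theorem 2 is optimal for general concave costs.

**Theorem 3.** *Consider instances with non-decreasing concave production costs, no holding costs, $L_t=0$ and $S_t=\infty$. Suppose that an algorithm accesses the production costs only by evaluation, and returns an optimal plan with probability at least $2/3$ on every such instance. Then it makes $\Omega(T^2)$ evaluations in expectation on some instance.*

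*Proof.* Let $T=2n$; for odd $T$, append a period without demand. In this proof $C=n$ and $I_0=0$. Let $\pi$ be the piecewise linear interpolation of $j\mapsto j(2n+1-j)$ at $j=0,\dots,n$. It is increasing and concave.

Periods $1,\dots,n$ have no demand and production cost $\pi$. For $0\le j<n$, period $n+1+j$ has demand 1, setup cost $\pi(n)-\pi(j)$ and no unit cost.

Every feasible plan costs at least $\pi(n)$. Indeed, let $n+1+j$ be its first production period after $n$, with $j=n$ if there is none. The first $n$ periods produce at least $j$ units. They cost at least $\pi(j)$ by monotonicity and subadditivity, and the later periods cost at least $\pi(n)-\pi(j)$.

For $1\le t\le n$ and $1\le j<n$, define instance $(t,j)$ by lowering $p_t(j)$ by 1 and interpolating again. Consecutive slopes of $\pi$ differ by 2, so the new function is still concave and increasing. It differs from $\pi$ only on $(j-1,j+1)$. In this instance, producing $j$ units in period $t$ and the rest in period $n+1+j$ costs $\pi(n)-1$.

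Run the algorithm on the original instance, and let $Q$ be its number of evaluations. Let $E_{t,j}$ be the event that it evaluates $p_t$ in $(j-1,j+1)$, or returns a plan with $x_t$ in that interval. Outside $E_{t,j}$, the same random choices give the same run on instance $(t,j)$, and that run does not return an optimal plan. Hence $\mathbb{P}(E_{t,j})\ge2/3$.

Each evaluation, and each of the quantities $x_1,\dots,x_n$, accounts for at most two events. Therefore $2\,\mathbb{E}Q+2n\ge\frac23n(n-1)$. □

## 5. Optimal policies under random demand

The proof of Theorem 1 ranks production periods with knowledge of the whole plan. It does not apply when demands are revealed over time, so we work with value functions instead.

### 5.1. Stochastic model

At the start of period $t$, the planner observes the inventory $I$ and a state $i$ from a finite set. The planner produces $q\in[0,1]$ at a concave cost $p_{t,i}(q)=a_{t,i}q+g_{t,i}(q)$, and pays $H_{t,i}(y)$ for the resulting stock $y=I+q$. A demand $d$ and a next state $j$ are then drawn from a joint law that depends only on $(t,i)$, with $\mathbb{E}|d|<\infty$. The next inventory is $y-d$.

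Call a function *regular* if it is convex and Lipschitz on a closed interval, its domain, and is $+\infty$ outside. We assume that each $H_{t,i}$ is regular. It represents the expected holding and backlogging cost, and its domain represents the inventory bounds. The model includes independent demands, Markov-modulated demands and prices, and finite scenario trees. Discount factors are included in the costs.

The optimality equations are $V_{T+1,j}=0$ and

$$G_{t,i}(y)=H_{t,i}(y)+\mathbb{E}_{t,i}\,V_{t+1,j}(y-d),\qquad V_{t,i}(I)=\min_{0\le q\le1}\{p_{t,i}(q)+G_{t,i}(I+q)\}. \tag{4}$$

We assume that none of these functions is identically $+\infty$. Let $\bar G_{t,i}$ and $\bar V_{t,i}$ be their counterparts for the linearized costs $a_{t,i}q$.

By backward induction, $\bar G$ and $\bar V$ are regular. The functions $G$ and $V$ have the same domains as $\bar G$ and $\bar V$, and exceed them by bounded amounts. They are lower semicontinuous, by Fatou's lemma and the compactness of $[0,1]$. The minima in (4) are therefore attained.

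A *base-stock level* $y^*_{t,i}$ is a minimizer of the convex function $a_{t,i}y+\bar G_{t,i}(y)$. If there is no minimizer, we take $y^*_{t,i}=-\infty$ when this function is increasing and $+\infty$ when it is decreasing. An optimal policy of the linearized problem, the *base-stock policy*, raises the stock to

$$b(I)=\begin{cases}I+1&\text{if }I\le y^*-1,\\ y^*&\text{if }y^*-1<I<y^*,\\ I&\text{if }I\ge y^*.\end{cases} \tag{5}$$

Our condition on the costs is that the penalties do not increase in expectation:

$$\mathbb{E}_{t,i}\,g_{t+1,j}(u)\le g_{t,i}(u)\qquad\text{for all }u,\ i\text{ and }t<T. \tag{M}$$

Condition (M) holds for any stationary concave cost, with or without discounting. It places no restriction on the slopes $a_{t,i}$, so unit prices may fluctuate freely. For setup costs it is the classical condition $\mathbb{E}_{t,i}\,s_{t+1,j}\le s_{t,i}$.

### 5.2. An inequality preserved by production

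Let $\bar G$ be regular, let $G$ have the same domain, and let $g$ be a penalty. We say that $G$ is *$g$-supported by* $\bar G$ if

$$G(y')-G(y)+g(y'-y)\ \ge\ \bar G'(y;\,y'-y)\qquad\text{for all }y,y'\text{ in the domain.} \tag{6}$$

Here $\bar G'(y;u)$ is the directional derivative. It equals $u\,\bar G'_+(y)$ for $u>0$, $u\,\bar G'_-(y)$ for $u<0$, and $0$ for $u=0$.

Inequality (6) plays the role of $K$-convexity in Scarf (1960) and of $(C,K)$-convexity in Shaoxiang (2004), and the case analysis below is in their spirit. It differs from those notions in two respects. The constant $K$ is replaced by a periodic subadditive function, and the slope is taken from the linearized problem.

**Lemma 4.** *Let $G$ be lower semicontinuous and $g$-supported by $\bar G$, and let $a\in\mathbb{R}$. Define*

$$V(I)=\min_{0\le q\le1}\{aq+g(q)+G(I+q)\},\qquad\bar V(I)=\min_{0\le q\le1}\{aq+\bar G(I+q)\}.$$

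*Then $V$ is $g$-supported by $\bar V$.*

*Proof.* Adding the same linear function to both members of a pair preserves (6). After adding $ay$ to $G,\bar G$ and $aI$ to $V,\bar V$, we may assume $a=0$. Then $\bar V(I)=\bar G(b(I))$, with $b$ given by (5).

Take $I<I'$ in the domain of $V$, and put $u=I'-I$ and $\varphi=\bar V'_+(I)$. Let $q$ be optimal at $I'$ and put $y'=I'+q$, so that $V(I')=g(q)+G(y')$. We must show that

$$V(I')-V(I)\ge u\varphi-g(u).$$

*Case 1: $I\ge y^*$.* Here $\bar V=\bar G$ on $[I,\infty)$, so $I$ is in the domain of $\bar G$ and $\varphi=\bar G'_+(I)$. Produce the same quantity $q$ from $I$. The stock $y=I+q$ lies between $I$ and $y'$, hence in the domain. By (6) and the convexity of $\bar G$,

$$V(I')-V(I)\ge G(y')-G(y)\ge u\,\bar G'_+(y)-g(u)\ge u\varphi-g(u).$$

*Case 2: $I<y^*$ and $y'\le I+1$.* Here $\varphi\le0$. Produce $q+u$ from $I$, which reaches the same stock $y'$. By Lemma 1(c),

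$$V(I')-V(I)\ge g(q)-g(q+u)\ge-g(u)\ge u\varphi-g(u).$$

*Case 3: $I<y^*$ and $y'>I+1$.* Produce a full lot from $I$. The stock $y=I+1$ lies between $b(I)$ and $y'$, hence in the domain.

If $I<y^*-1$, then $\varphi=\bar G'_+(y)\le0$. Otherwise $\varphi=0\le\bar G'_+(y)$. In both cases $\varphi\le\min\{0,\bar G'_+(y)\}$.

Put $w=y'-y=u+q-1$, so that $0<w\le u$. By periodicity and Lemma 1(c), $g(w)\le g(u)+g(q)$. Using (6),

$$V(I')-V(I)\ \ge\ g(q)+G(y')-G(y)\ \ge\ g(q)-g(w)+w\,\bar G'_+(y)\ \ge\ w\varphi-g(u)\ \ge\ u\varphi-g(u).$$

It remains to treat $I'<I$. Replace $G(y)$, $\bar G(y)$ and $g(u)$ by $G(-y)$, $\bar G(-y)$ and $g(-u)$. This preserves the hypotheses. The substitution $q\to1-q$ shows that the new value functions are $I\mapsto V(-I-1)$ and $I\mapsto\bar V(-I-1)$. The three cases above, applied to these functions, give the required inequality. □

### 5.3. The band theorem

**Theorem 4.** *Assume (M), and let $y^*_{t,i}$ be any base-stock levels of the linearized problem. For every $(t,i)$ and every feasible inventory $I$:*

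*(a) if $I\ge y^*_{t,i}$, it is optimal to produce nothing;*

*(b) if $I\le y^*_{t,i}-C$, it is optimal to produce $C$.*

*Moreover, start an optimal policy that follows (a) and (b), and the base-stock policy, from the same feasible inventory and state. Under the same demands and states, their inventories almost surely differ by less than $C$ in every period.*

*Proof.* We show by backward induction that $G_{t,i}$ is $g_{t,i}$-supported by $\bar G_{t,i}$. For $t=T$, both functions equal the convex function $H_{T,i}$, and (6) holds because $g_{T,i}\ge0$.

Assume the claim for $t+1$. By Lemma 4, each $V_{t+1,j}$ is $g_{t+1,j}$-supported by $\bar V_{t+1,j}$. For $y,y'$ in the domain of $G_{t,i}$, we thus have almost surely

$$V_{t+1,j}(y'-d)-V_{t+1,j}(y-d)+g_{t+1,j}(y'-y)\ge\bar V'_{t+1,j}(y-d;\,y'-y).$$

Take expectations. The directional derivative commutes with the expectation by dominated convergence, since the functions $\bar V_{t+1,j}$ are Lipschitz on their domains. Add the convexity inequality $H_{t,i}(y')-H_{t,i}(y)\ge H'_{t,i}(y;y'-y)$ and apply (M). This gives the claim for $t$.

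We now drop the indices. If $I\ge y^*$ is feasible, then $I=b(I)$ is in the domain of $G$. For every feasible $q>0$, (6) gives

$$p(q)+G(I+q)-G(I)\ge q\,\big(a+\bar G'_+(I)\big)\ge0,$$

which proves (a).

If $I\le y^*-1$ is feasible, then $I+1=b(I)$ is in the domain of $G$. For every feasible $q<1$, (6) and the identity $g(q)=g(q-1)$ give

$$p(q)+G(I+q)-p(1)-G(I+1)\ge(q-1)\big(a+\bar G'_-(I+1)\big)\ge0,$$

which proves (b).

Finally, let $I$ and $\bar I$ be the inventories of the two policies at the start of a period, with $|I-\bar I|<1$.

- If $I\notin(y^*-1,y^*)$, the stocks after production are $b(I)$ and $b(\bar I)$. They differ by less than 1, because $b$ is 1-Lipschitz.
- If $I\in(y^*-1,y^*)$, the optimal policy reaches a stock in $[I,I+1]$. Each of the three cases of (5) gives $b(\bar I)\in(I,I+1)$, so the difference is again less than 1.

Subtracting the common demand leaves the difference unchanged, and the last statement follows by induction. □

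The band is thus found by solving a convex problem, which depends on each production cost only through the cost of a full lot. For a setup cost, that problem has the unit cost $c_t+s_t/C$.

**Corollary 1.** *Consider an infinite horizon with a single state, stationary costs $p$ and $H$, a discount factor $\lambda\in(0,1)$, and i.i.d. non-negative demands of finite mean. Suppose that the domain of the regular function $H$ is unbounded below. Let $y^*$ be a base-stock level of the linearized infinite-horizon problem. For feasible $I$, the minimum in the optimality equation is attained at $q=0$ if $I>y^*$, and at $q=C$ if $I<y^*-C$.*

*Proof.* Let $G^n$ and $\bar G^n$ be the first-period functions for a horizon of $n$ periods. They all have the domain of $H$. Since $H$ is Lipschitz on its domain, induction in (4) gives a constant $\kappa$ such that

$$|G^{n+1}(y)-G^n(y)|\le\kappa\lambda^n\big(|y|+n(1+\mathbb{E}d)\big),$$

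and likewise for $\bar G^n$. The sequences converge locally uniformly to functions $G$ and $\bar G$. By the same estimate, these limits satisfy the infinite-horizon optimality equations.

Let $z,y,y'$ be in the domain, with $y$ strictly between $z$ and $y'$. Inequality (6) for $G^n$ and the convexity of $\bar G^n$ give, in the limit,

$$G(y')-G(y)+g(y'-y)\ge(y'-y)\,\frac{\bar G(y)-\bar G(z)}{y-z}.$$

If $I>y^*$, take $y=I$, $y'=I+q$ and $z\in(y^*,I)$. The quotient is at least $-a$, so $p(q)+G(I+q)\ge G(I)$.

If $I<y^*-1$, take $y=I+1$, $y'=I+q$ and $z\in(I+1,y^*)$. The quotient is at most $-a$, so $p(q)+G(I+q)\ge p(1)+G(I+1)$. □

**Corollary 2.** *On a scenario tree with $N$ nodes, assume (M) and suppose that the functions $H$ are piecewise linear with $\mathcal{O}(N)$ pieces in total. Then an optimal policy can be computed in $\mathcal{O}(N^2)$ expected time.*

*Proof.* A policy is a vector of cumulative production quantities $X_v$, one for each node. After weighting the costs by the probabilities of the nodes, the problem has the form (3).

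The linearized recursion (4) handles convex functions with $\mathcal{O}(N)$ pieces, as in the proof of Theorem 2. It yields the base-stock policy $\bar X$ in $\mathcal{O}(N^2)$ time. By Theorem 4, each window may be intersected with $[\bar X_v-1,\bar X_v+1]$. Lemma 3 then applies. □

## 6. Necessity of the condition on the costs

For production costs that depend only on the period, condition (M) is exactly the condition under which the conclusion of Theorem 4 always holds.

**Proposition 2.** *Let $p_1,\dots,p_T$ be concave costs that violate (M). Then statement (a) of Theorem 4 fails for some regular functions $H_t$, even with zero demands.*

*Proof.* Choose $t$, $u\in(0,1)$ and $\varepsilon>0$ with $g_t(u)+\varepsilon u<g_{t+1}(u)$. Let $H_t(y)=(a_{t+1}-a_t+\varepsilon)y$ on the domain $[0,u]$. Let $H_{t+1}$ be zero on the domain $\{u\}$, and let all other functions $H$ be zero on $\mathbb{R}$.

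Then $a_ty+\bar G_t(y)$ equals $\varepsilon y$ plus a constant, so $y^*_t=0$. At $I=0$, producing $q$ costs $g_t(q)+\varepsilon q+g_{t+1}(u-q)$ plus a constant. Hence $q=u$ is strictly better than $q=0$. □

For deterministic demands, Theorem 1 still bounds the distance between the two plans when (M) fails. Under random demands, no bound independent of the horizon remains.

**Proposition 3.** *For every odd $T\ge3$, there is an instance with independent demands and setup costs arbitrarily close to 1 that has the following property. In some period, the stocks of any optimal policy and of any optimal policy of the linearized problem differ by $(T-2)C/4$ in expectation.*

*Proof.* Let $T=2n+1$ and $\eta=1/(2n)$. Choose $0<\varepsilon<2^{-n}/T$ and $0<\varepsilon'<2^{-n}\varepsilon\eta/n$.

In each period $t\le n$, the demand is $0$ or $1-\eta$ with equal probability. Later demands are zero. The initial inventory is $n$, there are no holding costs, and the stock must equal $n$ in period $T$. The setup costs are $s_t=1+t\varepsilon$. The unit costs are $c_t=a_t-s_t>0$, where $a_t=2+\varepsilon'$ for $t\le n+1$ and $a_t=2$ afterwards.

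The last $n$ periods can replace all the demand. An optimal policy of the linearized problem therefore produces nothing up to period $n+1$.

Consider the true problem on a path with $k$ positive demands. Total production is $k(1-\eta)>k-1$, so the number $m$ of production periods is at least $k$. Put $u_t=1-x_t$ if $x_t>0$ and $u_t=0$ otherwise. Let $U_t=u_1+\dots+u_t$ and $X_t=x_1+\dots+x_t$. Then $U_T=m-k+k\eta$. Up to a term that does not depend on the policy, the cost on this path is

$$(m-k)+\varepsilon\sum_tt\,u_t+\varepsilon'X_{n+1}. \tag{7}$$

The *reactive policy* produces $1-\eta$ immediately after each positive demand. For this policy, (7) is at most $\varepsilon T/2+\varepsilon'n<2^{-n}$. Each path has probability $2^{-n}$ and the terms of (7) are non-negative. An optimal policy therefore has $m=k$ and $U_T=k\eta$ on every path.

Let $k_t$ be the number of positive demands before period $t$. The decisions up to period $t$ are also those taken on the path with no further demand. An optimal policy thus satisfies $U_t\le\eta k_t$, whereas the reactive policy has equality. Since

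$$\sum_tt\,u_t=T\,U_T-\sum_{t<T}U_t,$$

the second term of (7) is at least that of the reactive policy on every path.

Suppose that, on some path, an optimal policy does not produce in a period $t$ that immediately follows a positive demand. Then $U_t=U_{t-1}\le\eta(k_t-1)$. The expected second term exceeds that of the reactive policy by at least $2^{-n}\varepsilon\eta$. The third term can save at most $\varepsilon'n$, which is less, and this contradicts optimality.

All $k$ lots are therefore made by period $n+1$. The two stocks then differ by $k(1-\eta)$, whose expectation is $n(1-\eta)/2=(T-2)/4$. □

## References

Akbalik, A., Penz, B., and Rapine, C. (2015). Capacitated lot sizing problems with inventory bounds. *Annals of Operations Research*, 229:1–18.

Chan, T. M. (2021). (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA)*.

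Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, É. (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264.

Eisenbrand, F. and Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), article 5.

Federgruen, A. and Zipkin, P. (1986). An inventory model with limited production capacity and uncertain demands II. The discounted-cost criterion. *Mathematics of Operations Research*, 11(2):208–215.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Gallego, G. and Scheller-Wolf, A. (2000). Capacitated inventory problems with fixed order costs: Some optimal policy structure. *European Journal of Operational Research*, 126(3):603–613.

Kırca, Ö. (1990). An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research*, 45:15–24.

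Klawe, M. M. and Kleitman, D. J. (1990). An almost linear time algorithm for generalized matrix searching. *SIAM Journal on Discrete Mathematics*, 3(1):81–97.

Love, S. F. (1973). Bounded production and inventory models with piecewise concave costs. *Management Science*, 20(3):313–318.

Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Papadopoulos, K. (2026a). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Papadopoulos, K. (2026b). Critical-state algorithms for lot sizing with all-units discounts and variable inventory bounds. arXiv:2610.23253.

Porteus, E. L. (1971). On the optimality of generalized (s, S) policies. *Management Science*, 17(7):411–426.

Rossi, R., Chen, Z., and Tarim, S. A. (2024). On the stochastic inventory problem under order capacity constraints. *European Journal of Operational Research*, 312(2):541–555. arXiv:2307.00942.

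Scarf, H. (1960). The optimality of (S, s) policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*, pages 196–202. Stanford University Press.

Shaoxiang, C. (2004). The infinite horizon periodic review problem with setup costs and capacity constraints: A partial characterization of the optimal policy. *Operations Research*, 52(3):409–421.

Shaoxiang, C. and Lambrecht, M. (1996). X-Y band and modified (s, S) policy. *Operations Research*, 44(6):1013–1019.

Spitzer, V. (n.d.). An $\mathcal{O}(T^3)$ algorithm for the lot-sizing problem with constant capacities and large inventory bounds. Preprint.

van Hoesel, C. P. M. and Wagelmans, A. P. M. (1996). An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42(1):142–150.

Van Vyve, M. (2007). Algorithms for single-item lot-sizing problems with constant batch size. *Mathematics of Operations Research*, 32(3):594–613.

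Veinott, A. F. (1966). On the optimality of (s, S) inventory policies: New conditions and a new proof. *SIAM Journal on Applied Mathematics*, 14(5):1067–1083.

Wolsey, L. A. (2006). Lot-sizing with production and delivery time windows. *Mathematical Programming*, 107:471–489.
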